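# Sharp Bounds on the Sharpe Ratio That a Bandit Policy Can Extract from Unprofitable Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah, Khurshid and Ghatak score a bandit policy by its algorithmic Sharpe ratio (SR), $\bar\xi_n=\bar\mu_n/(L_0+\rho\bar\sigma_n^2)$, computed from the pooled rewards of $n$ rounds. We ask how large a policy can make this score when no arm has a positive mean. For every policy, any number of Gaussian arms, arbitrary variances and all $n\ge7$, we prove
$$\mathbb P(\bar\xi_n\ge x)\le\sqrt{\tfrac{n}{n-2}}\,(1+4\rho L_0x^2)^{-(n-1)/2},\qquad \mathbb E[\bar\xi_n]\le\frac{n}{n-2}\cdot\frac{\mathsf S}{\sqrt{\rho L_0n}},$$
where $x>0$ and $\mathsf S=0.3691\ldots$ is the value of Shepp's optimal stopping problem. Two-armed threshold policies approach both leading constants. Consequently, when all arms have mean zero and are therefore all optimal, the regret can still be of order $\sqrt n$ with either sign. For profitable arms, we obtain the exact worst-case tail exponent. Finally, we exhibit a prior under which all policies, including Thompson sampling, have the same Bayes regret to leading order.

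## I. Introduction

In a risk-aware multi-armed bandit, a policy is judged by the size and the variability of its rewards. Shah, Khurshid and Ghatak [1] divide the average reward by a regularized sample variance. They measure regret against the arm with the best such ratio and propose a Thompson sampling algorithm, `SRTS`, for this objective.

Suppose that no arm has a positive mean. Then no policy has a positive expected total reward. The ratio behaves differently, because the policy also controls its denominator. After good luck, the policy can move to a calm arm and preserve its score. After bad luck, it can move to a volatile arm and dilute the loss. How much SR can be produced in this way? The answer determines what an observed score proves about the arms behind it.

We show that there is an explicit ceiling, which depends on neither the number of arms nor their variances. It comes from the particular denominator in [1]. Cumulative noise behaves like a Brownian motion $W$ whose clock is the accumulated variance, so the score behaves like $W(s)/(1+s)$. This process is a time-changed Brownian bridge, and the policy chooses where to stop it.

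The main difficulty is that the score uses the *centered* sample variance. The Brownian approximation is not uniform in the variances, and it predicts the wrong tail at every finite horizon. We replace it with an exact integral identity.

### A. Related Literature

*1) Risk-aware bandits.* Pooled mean-variance scores were introduced to stochastic bandits in [2]. For that criterion, Vakili and Zhao [3] showed that adaptation can beat the best arm, but only by $O(\log n)$ in cumulative terms. Cassel, Mannor and Zeevi [4] treat general functionals of the empirical distribution, including a regularized SR, with distribution-dependent constants. Concentration of the SR of a single arm is studied in [5]. Chang [6] obtains the optimal logarithmic constant for a regret that sums the arms' SR gaps. That regret vanishes identically on zero-mean arms.

The strategy of lowering risk after gains and raising it after losses is known from the work of Goetzmann et al. on performance manipulation [7]. Similarly, Student's test tolerates unequal variances fixed in advance at the usual levels [8], whereas adaptively chosen variances inflate its size [9].

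*2) Self-normalized bounds and optimal stopping.* The closest inequalities follow from de la Peña's supermartingale [10]; see also [11]. For conditionally symmetric rewards, they give the tail bound $e^{-2\rho L_0nx^2}$ when the sample variance is replaced by the *uncentered* second moment. That bound is false for $\bar\xi_n$, by Theorem 3(d) below.

Our proof uses the method of mixtures [12]. Its one-step bound for zero-mean arms is closely related to the Gaussian e-variables of [13]. The bridge transformation is Doob's [14]. Shepp [15] maximized $\mathbb E[W(T)/(1+T)]$ over stopping times, and Christensen and Fischer [16] used his solution to bound the corresponding random-walk problem. To our knowledge, the centered, variance-free inequalities below are new.

### B. Contributions

- **Finite-time tail bounds:** We bound the upper tail of the algorithmic SR uniformly over policies and variances. The exponent is exact for every nonnegative ceiling on the arms' SRs.
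- **A sharp bound on the expectation:** We show that Shepp's constant bounds the expected score on unprofitable arms, up to the factor $n/(n-2)$.
- **Matching policies:** A rule that switches arms at most once approaches the leading constants of both bounds.
- **A prior that makes all policies equal:** When means are proportional to variances, we identify a Gaussian prior under which learning does not change the leading term of the regret.

## II. Problem Formulation

### A. The Environment

Arm $i\in[K]$ produces independent $\mathcal N(\mu_i,\sigma_i^2)$ rewards, with $\sigma_i^2>0$. A possibly randomized policy $\pi$ selects arm $\pi(t)$ from the past observations and receives $X_t$. The policy may know the horizon. We write $s_{i,n}$ for the number of pulls of arm $i$, and we call an arm *fair* if its mean is zero.

### B. Algorithmic SR and Regret

**Definition 1.** Fix $L_0,\rho>0$. Let $\bar\mu_n=\frac1n\sum_tX_t$ and $\bar\sigma_n^2=\frac1n\sum_t(X_t-\bar\mu_n)^2$. As in [1], the SR of arm $i$, the algorithmic SR and the expected regret are
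$$\xi_i=\frac{\mu_i}{L_0+\rho\sigma_i^2},\qquad \bar\xi_n=\frac{\bar\mu_n}{L_0+\rho\bar\sigma_n^2},\qquad R_n(\pi)=n\Big(\max_i\xi_i-\mathbb E[\bar\xi_n]\Big).$$

Our upper bounds use only the following property.

**Assumption 1 (Ceiling $\xi\ge0$).** The rewards are adapted to a filtration $(\mathcal G_t)$. Given $\mathcal G_{t-1}$, the reward $X_t$ is $\mathcal N(m_t,V_t)$, where $V_t>0$ and $m_t\le\xi(L_0+\rho V_t)$.

Every policy satisfies Assumption 1 with $\xi=\max\{0,\xi_1,\dots,\xi_K\}$, even a policy that knows the arms. Here $\mathcal G_{t-1}$ is generated by the history and the policy's random seed.

### C. Notation

Write $\kappa=\rho L_0$ and $h(q)=(q-1-\log q)/2$. Define
$$J(a)=\int_0^\infty e^{at-t^2/2}\,dt,\qquad \mathsf S=(1-\alpha^2)\sqrt{\pi/2}=0.3691\ldots,$$
where $\alpha=0.8399\ldots$ is the root of $\alpha=(1-\alpha^2)J(\alpha)$ found in [15].

Multiplying the rewards by $\sqrt{\rho/L_0}$ reduces the problem to $\rho=L_0=1$ and multiplies every SR by $\sqrt\kappa$. In these *normalized units*, arm $i$ has variance $v_i=\rho\sigma_i^2/L_0$. Section V and all proofs use these units.

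## III. Tail Bounds for the Algorithmic SR

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $\xi=0$, then for all $n\ge2$ and $x>0$,*
$$\mathbb P(\bar\xi_n\ge x)\le c_n(1+4\kappa x^2)^{-(n-1)/2},\qquad c_n=\sqrt{\frac n2}\,\frac{\Gamma(\frac{n-1}2)}{\Gamma(\frac n2)}.$$
*For $n\ge3$, we have $c_n\le\sqrt{n/(n-2)}$.*

*(b) For all $x>\xi\ge0$ and $n\ge1$,*
$$\mathbb P(\bar\xi_k\ge x\text{ for some }k\ge n)\le\sqrt{en}\;e^{-(n-1)I(x,\xi)},$$
*where*
$$I(x,\xi)=\begin{cases}\frac12\log\big(1+4\kappa x(x-\xi)\big)-2\kappa\xi(x-\xi),&4\kappa x\xi\le1,\\[2pt] h(\xi/x),&4\kappa x\xi>1.\end{cases}$$

### A. Proof Sketch of Theorem 1

Appendix A contains the full proof. In the $(\bar\mu_n,\bar\sigma_n)$ plane, the event $\{\bar\xi_n\ge x\}$ is the inside of a parabola. It occurs exactly when the distance to the directrix is at least the distance to the focus. The exponential of a multiple of their difference equals an integral of products, with one factor for each round. We bound these factors one at a time, which removes the dependence on the policy. For $\xi=0$, what remains is a Beta integral.

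**Remark 1.** Theorem 1 tests the hypothesis $\max_i\xi_i\le\xi$ using only the score and the number of rounds. The tester needs no record of which arms were played.

**Remark 2.** The filtration may contain latent scales. Part (a) therefore also covers centered Student, Laplace and symmetric stable arms, which are Gaussian scale mixtures. Some condition on the shape is necessary: a mean-zero arm that pays $L_0x$ with probability $1-\delta$ gives $\bar\xi_n=x$ with probability at least $(1-\delta)^n$.

## IV. Regret Analysis for Fair Arms

Integrating Theorem 1(a) bounds $\sqrt{\kappa n}\,\mathbb E[\bar\xi_n]$ by about $\sqrt{\pi/8}\approx0.627$. However, no policy is extremal at all thresholds at once, and the correct constant is smaller.

**Theorem 2.** *Let Assumption 1 hold with $\xi=0$, and let $n\ge7$. Then*
$$\mathbb E[\max(\bar\xi_n,0)]\le\frac n{n-2}\cdot\frac{\mathsf S}{\sqrt{\kappa n}}.$$
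*In particular, on fair arms every policy satisfies $|R_n(\pi)|\le\frac n{n-2}\,\mathsf S\sqrt{n/\kappa}$.*

### A. Proof Sketch of Theorem 2

Appendix B contains the full proof. We integrate the exponential statistic from Theorem 1 over all thresholds $x$. On every sample path, $2(1-\alpha^2)$ times this integral is at least $\bar\xi_n$. Taking expectations gives a second Beta integral.

## V. The `LOCK` Algorithm

### A. The Brownian Bridge Approximation

Fix the variances. For $\theta\in\mathbb R$, let $\nu_{\theta,n}$ be the instance with normalized means $\theta v_i/\sqrt n$. Thus $\theta$ is a common price of risk, and $\theta=0$ gives fair arms. Put
$$Y_t=\frac1{\sqrt n}\sum_{j\le t}X_j,\qquad \tau_t=\frac1n\sum_{j\le t}v_{\pi(j)}.$$

**Lemma 1.** *On $\nu_{\theta,n}$, every policy satisfies*
$$\mathbb E\left|\sqrt n\,\bar\xi_n-\frac{Y_n}{1+\tau_n}\right|\le\frac{C(1+|\theta|)^3}{\sqrt n},$$
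*where $C$ depends only on $\max_iv_i$.*

Let $W$ be a standard Brownian motion, and define
$$Z(s)=\frac{W(s)+\theta s}{1+s},\qquad Z(\infty)=\theta.$$
In the time variable $s/(1+s)$, the process $Z$ is a Brownian bridge from $0$ to $\theta$ [14].

### B. The Switching Rule

Take a volatile arm with $v_1=1/\varepsilon$ and a calm arm with $v_2=\varepsilon$, where $0<\varepsilon<1$.

> **Algorithm 1: `LOCK`**
>
> **Input:** the horizon $n$ and a smooth boundary $\beta:[0,\infty)\to(0,\infty)$.
>
> 1. Play arm 1 until $Y_t\ge\beta(\tau_t)$ or $t=n$.
> 2. Play arm 2 in all remaining rounds.

The *mirrored* policy applies the same rule to $-Y_t$.

**Lemma 2.** *Let $T=\inf\{s:W(s)+\theta s\ge\beta(s)\}\in(0,\infty]$. The run of `LOCK` on $\nu_{\theta,n}$ can be coupled with $W$ so that*
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\mathbb E\big|\sqrt n\,\bar\xi_n-Z(T)\big|=0.$$

Both lemmas are proved in Appendix C.

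## VI. Matching Lower Bounds

**Theorem 3.** *In (a), (b) and (d), the supremum is over all policies and all instances with fair Gaussian arms. In (c), it is over all policies and all Gaussian instances with $\max_i\xi_i\le\xi$.*

*(a) For $a>0$, $\ \lim_n\sup\mathbb P(\sqrt{\kappa n}\,\bar\xi_n\ge a)=e^{-2a^2}$.*

*(b) $\lim_n\sqrt{\kappa/n}\,\sup\big(-R_n(\pi)\big)=\lim_n\sqrt{\kappa/n}\,\sup R_n(\pi)=\mathsf S$.*

*(c) For $x>\xi\ge0$, $\ \lim_n\frac1n\log\sup\mathbb P(\bar\xi_n\ge x)=-I(x,\xi)$.*

*(d) For fixed $n\ge2$, $\ \sup\mathbb P(\bar\xi_n\ge x)=\Theta(x^{-(n-1)})$ as $x\to\infty$.*

### A. Proof Sketch of Theorem 3

Parts (a) and (b) use `LOCK` with a linear boundary and with Shepp's square-root boundary, respectively. Parts (c) and (d) need only one arm with a suitably chosen variance. Appendix D gives the details.

**Remark 3.** If the allocation among fair arms is fixed in advance, $Y_n/(1+\tau_n)$ is a centered Gaussian with variance at most $1/4$. This suggests the one-sided 5% critical value $0.822$ for $\sqrt{\kappa n}\,\bar\xi_n$. An adaptive policy can exceed it with probability about 26%. The asymptotic critical value that is valid against all policies is $1.224$.

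## VII. Regret under an Unknown Price of Risk

A policy that gains at $\theta=0$ must give the gain back at other values of $\theta$. The same is true of any gain from learning $\theta$. Let $\eta_i=v_i/(1+v_i)$, and let $\varphi$ be the standard normal density.

**Theorem 4.** *(a) Fix the variances. Uniformly over all policies that are not given $\theta$,*
$$\int R_n(\pi;\nu_{\theta,n})\,\varphi(\theta)\,d\theta=\frac{\max_i\eta_i-\min_i\eta_i}{\sqrt{2\pi}}\sqrt{\frac n\kappa}+O(1).$$

*(b) For every $\theta$, mirrored `LOCK` with $\beta(s)=(1+s)/\sqrt{2e}$ satisfies*
$$\limsup_{\varepsilon\to0}\limsup_{n\to\infty}\sqrt{\kappa/n}\;R_n\le\frac1{\sqrt{2e}}.$$

### A. Proof Sketch of Theorem 4

Under the prior $\varphi$, the ratio $Y_n/(1+\tau_n)$ is exactly the posterior mean of $\theta$. Its prior expectation is therefore zero under every policy. Appendix E gives the full proof.

**Remark 4.** Under this prior, `SRTS`, `LOCK` and uniform random play have the same Bayes regret up to $O(1)$. This holds even when a volatile arm can reveal $\theta$ almost exactly. For the arms of Algorithm 1, the coefficient in (a) tends to $1/\sqrt{2\pi}\approx0.399$. Part (b) keeps the coefficient at most $1/\sqrt{2e}\approx0.429$ at every $\theta$.

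## VIII. On the Scope of the Bounds

### A. Consequences for the Regret Decomposition

Theorem 1 and Lemma 2 of [1] bound the covariance contribution to the regret by constants that do not involve the gaps. By continuity, they would imply bounded regret on fair arms. This fails whenever $v_1\ne v_2$.

To see this, play arm 1 for $n/2$ rounds. Keep it if the sum of the rewards is positive, and otherwise move to arm 2. Then
$$\mathbb E\left[\frac{Y_n}{1+\tau_n}\right]=\sqrt{\frac{v_1}{4\pi}}\left(\frac1{1+v_1}-\frac1{1+(v_1+v_2)/2}\right)\ne0.$$
By our Lemma 1, this rule and its mirror image have regrets of order $\sqrt n$ with opposite signs.

The discrepancy comes from the bound $\operatorname{Var}(s_{i,n})\le n/2$ in [1, Lemma 1], whose proof treats the actions as independent. The rule above has $\operatorname{Var}(s_{1,n})=n^2/16$. This example concerns statements about arbitrary policies. It does not decide the regret of `SRTS` on a fixed instance with positive gaps.

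### B. What Remains Open

Our constants are sharp over unrestricted variances. If one imposes the condition $L_0<\min_i\sigma_i^2$ from [1], the upper bounds still hold, but the arms of Algorithm 1 qualify only when $\rho<\varepsilon$. The constants are then the best that are uniform in $\rho$.

We do not determine the optimal constant for a prescribed range of variances. We also do not claim that the prefactor $\sqrt{en}$ in Theorem 1(b) is optimal.

## IX. Conclusion

Adaptive allocation can produce a positive expected algorithmic SR from arms that earn nothing. For the ratio of [1], this effect has a variance-free limit. Shepp's constant gives the extremal expectation, and the maximum of a Brownian bridge gives the extremal tail at scale $n^{-1/2}$. Both limits have explicit finite-time bounds, so a reported score can be tested without knowing the policy that produced it.

## References

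[1] M. T. Shah, S. Khurshid, and G. Ghatak, "Order optimal regret bounds for Sharpe ratio optimization under Thompson sampling," arXiv:2508.13749, 2025.

[2] A. Sani, A. Lazaric, and R. Munos, "Risk-aversion in multi-armed bandits," *NeurIPS*, 2012.

[3] S. Vakili and Q. Zhao, "Risk-averse multi-armed bandit problems under mean-variance measure," *IEEE J. Sel. Topics Signal Process.*, 2016.

[4] A. Cassel, S. Mannor, and A. Zeevi, "A general framework for bandit problems beyond cumulative objectives," *Math. Oper. Res.*, 2023.

[5] S. Khurshid, G. Ghatak, and M. S. Abdulla, "Variance-optimal arm selection: Misallocation minimization and best arm identification," arXiv:2505.11985, 2025.

[6] J. Q. L. Chang, "Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards," arXiv:2606.09191, 2026.

[7] W. Goetzmann, J. Ingersoll, M. Spiegel, and I. Welch, "Portfolio performance manipulation and manipulation-proof performance measures," *Rev. Financ. Stud.*, 2007.

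[8] N. K. Bakirov and G. J. Székely, "Student's t-test for Gaussian scale mixtures," *J. Math. Sci.*, 2006.

[9] S. Peng and Q. Zhou, "A hypothesis-testing perspective on the G-normal distribution theory," *Statist. Probab. Lett.*, 2020.

[10] V. H. de la Peña, "A general class of exponential inequalities for martingales and ratios," *Ann. Probab.*, 1999.

[11] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform Chernoff bounds via nonnegative supermartingales," *Probab. Surv.*, 2020.

[12] H. Robbins and D. Siegmund, "Boundary crossing probabilities for the Wiener process and sample sums," *Ann. Math. Statist.*, 1970.

[13] P. Grünwald, T. Lardy, Y. Hao, S. K. Bar-Lev, and M. de Jong, "Optimal e-values for exponential families: The simple case," preprint, 2024.

[14] J. L. Doob, "Heuristic approach to the Kolmogorov–Smirnov theorems," *Ann. Math. Statist.*, 1949.

[15] L. A. Shepp, "Explicit solutions to some problems of optimal stopping," *Ann. Math. Statist.*, 1969.

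[16] S. Christensen and S. Fischer, "On the $S_n/n$ problem," *J. Appl. Probab.*, 2022.

## Appendix A: Proof of Theorem 1

For $x>0$, put
$$f=x+\frac1{4x},\qquad d=\bar\mu_n-f+\frac1{2x},\qquad r=\sqrt{\bar\sigma_n^2+(\bar\mu_n-f)^2},\qquad G_n(x)=d-r.$$
For the parabola $\mu=x(1+\sigma^2)$, the number $r$ is the distance from $(\bar\mu_n,\bar\sigma_n)$ to the focus, and $d$ is the signed distance to the directrix.

Let $D=1+\bar\sigma_n^2$. The bound $r\ge|\bar\mu_n-f|$ and direct expansion give
$$d-r\le\frac1{2x}\le d+r,\qquad d^2-r^2=\frac{D(\bar\xi_n-x)}x.\tag{1}$$
Hence $\bar\xi_n\ge x$ if and only if $G_n(x)\ge0$.

For $x>\xi$, set $y=x-\xi$ and
$$E_u(X)=\exp\left(\frac y{2x}-\frac{(X-f-yu)^2}{2u}\right),\qquad u>0.$$

**Lemma 3 (Factorization).** *For every real sequence $X_1,\dots,X_n$,*
$$e^{nyG_n(x)}=\int_0^\infty y\sqrt{\frac n{2\pi u}}\,\prod_{t=1}^nE_u(X_t)\,du.$$

*Proof.* Since $\frac1n\sum_t(X_t-f)^2=r^2$, the product equals
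$$\exp\Big(nyd-\frac{nr^2}{2u}-\frac{ny^2u}2\Big).$$
Apply the formula $\int_0^\infty u^{-1/2}e^{-A/u-Bu}\,du=\sqrt{\pi/B}\,e^{-2\sqrt{AB}}$ with $A=nr^2/2$ and $B=ny^2/2$. ∎

We also use the variational formula
$$I(x,\xi)=\min_{q>0,\ q\ge\xi/x}\{h(q)+2y(xq-\xi)\}.\tag{2}$$
The function in braces is convex, with unconstrained minimizer $q=1/(1+4xy)$. This point is feasible exactly when $4x\xi\le1$. Otherwise the minimum is at $q=\xi/x$. Substitution gives the two cases in Theorem 1.

**Lemma 4 (One round).** *Let $X\sim\mathcal N(m,v)$ with $m\le\xi(1+v)$. Then $\mathbb E[E_u(X)]\le e^{-I(x,\xi)}$. If $\xi=0$, then also $\mathbb E[E_u(X)]\le\sqrt u/(f+xu)$.*

*Proof.* Put $w=u+v$ and $q=u/w$. Gaussian integration gives
$$\log\mathbb E[E_u(X)]=\frac y{2x}+\frac12\log q-\frac{(f+yu-m)^2}{2w}.\tag{3}$$
If $q<\xi/x$, dropping the last term bounds (3) by $-h(\xi/x)\le-I(x,\xi)$.

If $q\ge\xi/x$, put $b=f-\xi=y+1/(4x)$. The constraint on $m$ and the AM–GM inequality give
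$$f+yu-m\ge b+(xq-\xi)w\ge2\sqrt{b(xq-\xi)w}.$$
Thus (3) is at most
$$\frac y{2x}+\frac12\log q-2b(xq-\xi)=-h(q)-2y(xq-\xi)\le-I(x,\xi).$$

Finally, let $\xi=0$, so that $y=x$ and $m\le0$. With $z=f+xu$, equation (3) gives $\mathbb E[E_u(X)]\le\sqrt{eu/w}\,e^{-z^2/(2w)}$. The maximum over $w>0$ is attained at $w=z^2$ and equals $\sqrt u/z$. ∎

*Proof of Theorem 1(a).* Apply Lemma 3 and Tonelli's theorem. Then apply Lemma 4 conditionally in rounds $n,n-1,\dots,1$. This gives
$$\mathbb E[e^{nxG_n(x)}]\le x\sqrt{\frac n{2\pi}}\int_0^\infty\frac{u^{(n-1)/2}}{(f+xu)^n}\,du=\sqrt{\frac n{2\pi}}\,(xf)^{-(n-1)/2}\,\frac{\Gamma(\frac{n+1}2)\Gamma(\frac{n-1}2)}{\Gamma(n)}.$$
We have $xf=(1+4x^2)/4$ and $\Gamma(n)=2^{n-1}\pi^{-1/2}\Gamma(\frac n2)\Gamma(\frac{n+1}2)$. Therefore
$$\mathbb E[e^{nxG_n(x)}]\le c_n(1+4x^2)^{-(n-1)/2}.\tag{4}$$
Markov's inequality and (1) prove the tail bound. For $n\ge3$, log-convexity gives $\Gamma(\frac{n-1}2)^2\le\Gamma(\frac n2)\Gamma(\frac n2-1)$, so $c_n^2\le n/(n-2)$. ∎

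*Proof of Theorem 1(b).* Write $I=I(x,\xi)$ and $g(k)=e^{(k-1)I}/\sqrt{ek}$. By Lemma 3,
$$N_k:=g(k)e^{kyG_k(x)}=e^{(k-1)I-1/2}\int_0^\infty\frac y{\sqrt{2\pi u}}\prod_{t=1}^kE_u(X_t)\,du.$$
By (1), $N_1\le e^{-1/2+y/(2x)}\le1$. By Lemma 4, $(N_k)_{k\ge1}$ is a nonnegative supermartingale.

If $g(n)\le1$, the claim is trivial. Otherwise $g(1)<1<g(n)$, and convexity of $\log g$ gives $g(k)\ge g(n)$ for all $k\ge n$. The event in question then implies $\sup_kN_k\ge g(n)$. By Ville's maximal inequality, its probability is at most $1/g(n)$. ∎

## Appendix B: Proof of Theorem 2

We first record Shepp's inequality. The function $J$ is convex and satisfies $J'(a)=1+aJ(a)$. Its tangent at $\alpha$ is therefore the line $a\mapsto a/(1-\alpha^2)$. Hence, for all $k,\zeta>0$,
$$\int_0^\infty e^{kx(\zeta-x)}\,dx=\frac{J(\zeta\sqrt{k/2})}{\sqrt{2k}}\ge\frac\zeta{2(1-\alpha^2)}.\tag{5}$$

**Lemma 5 (Pathwise domination).** *If $n\ge7$ and $\bar\sigma_n^2>0$, then*
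$$\max(\bar\xi_n,0)\le2(1-\alpha^2)\int_0^\infty e^{nxG_n(x)}\,dx.$$

*Proof.* We may assume $\zeta:=\bar\xi_n>0$. Put $\psi(x)=x(d-r)=xG_n(x)$ and $H(x)=x(d+r)$. By (1),
$$\psi(x)\le\tfrac12\le H(x),\qquad \psi(x)=\frac{Dx(\zeta-x)}{H(x)}.\tag{6}$$
Comparing sums and products shows that $\psi(x)$ and $H(x)$ are the two roots of
$$P_x(w)=\big(w-\tfrac12\big)\big(w-2x(\bar\mu_n-x)\big)-x^2\bar\sigma_n^2.$$

*Case 1: $\zeta\le1/2$.* Let $w_0=\frac12+2\zeta^2\bar\sigma_n^2>\frac12$. Using $\bar\mu_n=\zeta D$, we find
$$P_x(w_0)=\bar\sigma_n^2\big[\zeta^2+4\zeta^4\bar\sigma_n^2-4\zeta^3Dx-(1-4\zeta^2)x^2\big].$$
This expression is strictly decreasing in $x>0$ and vanishes at $x=\zeta$. Thus $H(x)<w_0$ for $x<\zeta$, and $H(x)>w_0$ for $x>\zeta$. In both ranges, (6) gives $\psi(x)\ge Dx(\zeta-x)/w_0$. Now apply (5) with $k=nD/w_0$.

*Case 2: $\zeta>1/2$.* For $0<t<1$, let $x=\zeta t$ and $w=t(1-t)/2$. Then
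$$\tfrac12-w\ge\tfrac t2,\qquad 2x(\bar\mu_n-x)=2\zeta^2t(1-t)+2\zeta^2t\bar\sigma_n^2\ge w+2\zeta^2t\bar\sigma_n^2.$$
These inequalities give $P_x(w)\ge0$. Since $w<\frac12\le H(x)$, it follows that $\psi(\zeta t)\ge t(1-t)/2$. By Jensen's inequality,
$$\int_0^\zeta e^{n\psi(x)}\,dx\ge\zeta e^{n/12}.$$
Finally, $2(1-\alpha^2)e^{7/12}>0.58\times1.79>1$. ∎

Since $V_t>0$, we have $\bar\sigma_n^2>0$ almost surely. Lemma 5, Tonelli's theorem and (4) give
$$\mathbb E[\max(\bar\xi_n,0)]\le2(1-\alpha^2)c_n\int_0^\infty\frac{dx}{(1+4x^2)^{(n-1)/2}}.$$
The integral equals $\frac{\sqrt\pi}4\Gamma(\frac n2-1)/\Gamma(\frac{n-1}2)$, so the right side is $\mathsf S\sqrt n/(n-2)$.

On fair arms, the sequence $(-X_t)$ also satisfies Assumption 1 with $\xi=0$. Applying the bound to both signs proves the statement about regret. ∎

## Appendix C: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Since $\sqrt n\,\bar\xi_n=Y_n/(1+\bar\sigma_n^2)$, the absolute difference is at most $|Y_n|\,|\bar\sigma_n^2-\tau_n|$.

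Let $V_t=v_{\pi(t)}$ and $m_t=\theta V_t/\sqrt n$. The martingale part of $Y_n$ is sub-Gaussian with variance proxy $\max_iv_i$, so $\|Y_n\|_4\le C(1+|\theta|)$. Moreover,
$$\bar\sigma_n^2-\tau_n=\frac1n\sum_t(X_t^2-V_t-m_t^2)+\frac1n\sum_tm_t^2-\frac{Y_n^2}n.$$
The first sum consists of martingale differences with conditional variances $2V_t^2+4m_t^2V_t\le C(1+\theta^2)$. Hence $\|\bar\sigma_n^2-\tau_n\|_2\le C(1+|\theta|)^2/\sqrt n$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Lemma 2.* Let the $t$-th reward of arm 1 be $\sqrt n$ times the increment of $W(s)+\theta s$ over the interval $[(t-1)/(n\varepsilon),\,t/(n\varepsilon)]$. Generate the rewards of arm 2 independently. Put $T_n=s_{1,n}/(n\varepsilon)$.

If $T\ge1/\varepsilon$, then $T_n=1/\varepsilon$. If $T<1/\varepsilon$, then $T_n\ge T$. In that case, the strong Markov property and the local law of the iterated logarithm show that the path exceeds the boundary on open intervals arbitrarily close to $T$. Thus $T_n\to\min(T,1/\varepsilon)$ almost surely.

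Arm 2 adds at most $\varepsilon$ to $\tau_n$. Its contribution to $Y_n$ has expected absolute value at most $\sqrt\varepsilon+|\theta|\varepsilon$. Therefore
$$\mathbb E\left|\frac{Y_n}{1+\tau_n}-Z(T_n)\right|\le\sqrt\varepsilon+|\theta|\varepsilon+\varepsilon\,\mathbb E\Big[\sup_s|Z(s)|\Big].$$
The bridge $Z$ is continuous on $[0,\infty]$, and its absolute supremum is integrable. Apply Lemma 1 and dominated convergence, first as $n\to\infty$ and then as $\varepsilon\to0$. ∎

## Appendix D: Proof of Theorem 3

All the upper bounds follow from Theorems 1 and 2. We prove the lower bounds.

**(a)** Take $\theta=0$ and $\beta(s)=a'(1+s)$, with $a'>a$. Doob's formula [14] states that
$$\mathbb P(\exists s\ge0:W(s)\ge A+Bs)=e^{-2AB},\qquad A,B>0.\tag{7}$$
Hence $Z(T)=a'$ with probability $e^{-2a'^2}$. Apply Lemma 2 and let $a'\downarrow a$.

**(b)** Take $\theta=0$ and $\beta(s)=\alpha\sqrt{1+s}$. By the law of the iterated logarithm, $T$ is finite almost surely. Following [15], consider the martingale
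$$U(s)=(1-\alpha^2)\int_0^\infty e^{\lambda W(s)-\lambda^2(1+s)/2}\,d\lambda=\frac{1-\alpha^2}{\sqrt{1+s}}\,J\left(\frac{W(s)}{\sqrt{1+s}}\right).$$
It lies in $[0,\alpha]$ up to time $T$, and $U(T)=Z(T)$. Optional stopping gives $\mathbb E[Z(T)]=U(0)=\mathsf S$. Lemma 2 now gives the claim for $-R_n$. The mirrored policy gives the claim for $R_n$.

**(c)** Fix $q\in(\xi/x,1)$, and put $y=x-\xi$. Always play an arm with variance $v=y/(xq-\xi)$ and mean $m=\xi(1+v)$. Since $x(1+qv)=m+2y$, the events
$$\{\bar\mu_n\ge m+2y\}\quad\text{and}\quad\{\bar\sigma_n^2\le qv\}$$
together imply $\bar\xi_n\ge x$.

These events are independent, with $\bar\mu_n\sim\mathcal N(m,v/n)$ and $n\bar\sigma_n^2/v\sim\chi^2_{n-1}$. By Cramér's theorem, their exponential rates are $2y^2/v=2y(xq-\xi)$ and $h(q)$. The minimizer in (2) lies in $[\xi/x,1)$, so the infimum of the total rate over $q$ is $I(x,\xi)$.

**(d)** Always play a fair arm with variance $4x^2$. By independence,
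$$\mathbb P(\bar\xi_n\ge x)\ge\mathbb P(\bar\mu_n\ge2x)\,\mathbb P(\bar\sigma_n^2\le1)=\mathbb P\big(\mathcal N(0,1)\ge\sqrt n\big)\,\mathbb P\Big(\chi^2_{n-1}\le\frac n{4x^2}\Big).$$
For fixed $n$, the right side has order $x^{-(n-1)}$. ∎

## Appendix E: Proof of Theorem 4

**(a)** Consider the likelihood ratio of the history under $\nu_{\theta,n}$ against $\nu_{0,n}$. The policy's action probabilities cancel, so this ratio is
$$\prod_{t=1}^n\exp\left(\frac{\theta X_t}{\sqrt n}-\frac{\theta^2v_{\pi(t)}}{2n}\right)=\exp\left(\theta Y_n-\frac{\theta^2\tau_n}2\right).$$
Under the prior $\theta\sim\mathcal N(0,1)$, the posterior mean is thus $Y_n/(1+\tau_n)$. Its expectation is zero by the tower property. By Lemma 1,
$$n\int\mathbb E_\theta[\bar\xi_n]\,\varphi(\theta)\,d\theta=O(1),$$
uniformly over policies. On the other hand, $n\xi_i=\sqrt n\,\theta\eta_i$, and
$$\int\max_i(\theta\eta_i)\,\varphi(\theta)\,d\theta=\frac{\max_i\eta_i-\min_i\eta_i}{\sqrt{2\pi}}.$$
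Subtracting proves (a).

**(b)** Put $a=1/\sqrt{2e}$, and let $T$ be the first time that $Z$ reaches $-a$. As $\varepsilon\to0$, we have $\eta_1\to1$ and $\eta_2\to0$. By Lemma 2 applied to the negated rewards, the iterated limit of the scaled regret is $\max(\theta,0)-\mathbb E[Z(T)]$.

We always have $Z(T)\ge-a$, so this limit is at most $a$ when $\theta<0$. When $\theta\ge0$, equation (7) gives $\mathbb P(T<\infty)=e^{-2a(a+\theta)}$, and $Z(T)=\theta$ on the complementary event. The limit is then
$$(\theta+a)e^{-2a(\theta+a)}\le\frac1{2ae}=a.\qquad∎$$
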